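# A short proof of the uniform consistency of the residual distribution in nonparametric regression imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note simplifies the proof of a result of Conti, Marella and Scanu. If the records are i.i.d., the error distribution function is continuous, and the regression estimator is consistent at the sample points, then the empirical distribution function of the residuals converges to that of the errors, uniformly and in probability. The proof rests on the area of a triangle and the variance of a binomial variable. It does not use the Glivenko–Cantelli theorem, and it gives a bound for every sample size. The limit law of an imputed value follows when the estimator is also consistent at the recipient's covariate.

*Key words:* statistical matching, matching noise, regression residuals, Kolmogorov–Smirnov distance.

## 1 Introduction

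Consider two independent i.i.d. samples from a pair $(X,Z)$ having a joint density. The recipient file $A$ contains only values of $X$, while the donor file $B$ contains $n=n_B$ complete records

$$(X_1,Z_1),\ldots,(X_n,Z_n).$$

A missing $Z$ in $A$ can be filled in with a regression value fitted on $B$ plus a randomly chosen residual. The gap between the law of the imputed data and the law of genuine data is called the matching noise.

Conti, Marella and Scanu [3] study this noise for large $n$. Their main theoretical result, Proposition 1, is the uniform consistency of the empirical distribution function (e.d.f.) of the residuals, for a consistent regression estimator and a continuous error distribution function (d.f.). Their Proposition 2 deduces the limit law of an imputed value. They first compare the e.d.f.s of residuals and errors at a fixed point, by splitting events. They then apply the Glivenko–Cantelli theorem, and finally pass from pointwise to uniform convergence.

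Closely related results appear in other settings. Freedman [4] pairs each residual with its error to bound a Mallows distance in linear models. Sen and Sen [7, Lemma 7.3] obtain weak convergence from the Glivenko–Cantelli theorem and characteristic functions. Bott, Devroye and Kohler [2] prove uniform consistency for perturbed observations, when the target law has a density and the average absolute perturbation vanishes almost surely. The shortest earlier argument known to us traps the residual e.d.f. between two translates of the error e.d.f., and again invokes the Glivenko–Cantelli theorem. Recent versions are in Shin and Park [8, proof of Lemma 4] and Meyer and Xu [5, Lemma B.10].

Here we estimate the area between the residual e.d.f. and the error d.f. $F$. A vertical gap between these graphs forces a triangle between them, and the expected area can be bounded one point at a time. The ingredients are known. The triangle bound is the uniform case of the inequality between the Kolmogorov and Wasserstein distances [6, Proposition 1.2], the pairing is Freedman's, and integrating the binomial standard deviation is a standard device [1]. The simplification comes from combining them with area measured by $dF$, so that no bounded density or moment condition is needed. Each is proved below.

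Section 2 fixes the procedure and the assumptions. Section 3 contains the proofs. Section 4 examines the assumptions and compares the argument with the earlier ones.

## 2 The nonparametric imputation procedure

The model is

$$Z=m(X)+\epsilon,\qquad m(x)=E[Z\mid X=x]. \tag{1}$$

The donor errors $\epsilon_b=Z_b-m(X_b)$ are i.i.d. with d.f. $F$. A recipient with covariate $x$ is treated in three steps.

1. Compute from $B$ an estimator $\widehat m$ of $m$, for instance a kNN or local linear estimator.
2. Form the residuals $\hat\epsilon_b=Z_b-\widehat m(X_b)$, $b=1,\ldots,n$.
3. Draw a label $J$ uniformly from $\{1,\ldots,n\}$, independently of both files, and impute $\widetilde Z_x=\widehat m(x)+\hat\epsilon_J$.

In [3], $\widehat m$ is assumed to tend to $m$ in probability. The procedure evaluates $\widehat m$ at two kinds of points, so we spell this out for each. At the donors it means that

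$$\widehat m(X_J)-m(X_J)\longrightarrow 0\quad\text{in probability}. \tag{2}$$

Equivalently, $n^{-1}\sum_b \Pr(|\widehat m(X_b)-m(X_b)|\ge\delta)\to0$ for every $\delta>0$. This is exactly the property used in formulas (17)–(18) of [3]. Section 4 shows that convergence at each fixed point cannot replace it. At the recipient the assumption means that

$$\widehat m(x)-m(x)\longrightarrow 0\quad\text{in probability}. \tag{3}$$

Only Proposition 2 uses (3).

## 3 Evaluation of the matching noise through an area inequality

Write

$$\widehat F_n(t)=\frac1n\sum_{b=1}^n I_{(\hat\epsilon_b\le t)},\qquad F_n(t)=\frac1n\sum_{b=1}^n I_{(\epsilon_b\le t)},\qquad D_n=\sup_s|\widehat F_n(s)-F(s)|.$$

We use two elementary properties of a continuous d.f. $F$. It is uniformly continuous, since it has finite limits at $\pm\infty$. Also, the substitution $u=F(t)$ turns $dF$ into Lebesgue measure on $(0,1)$, since for $0<u<1$ the set $\{F\le u\}$ is a half-line $(-\infty,q]$ with $F(q)=u$.

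**Proposition 1** *Let the donor records be i.i.d. from model (1), and let $F$ be continuous. For every estimator $\widehat m$ and every $n$,*

$$E[D_n^2]\;\le\;2\,E|F(\hat\epsilon_J)-F(\epsilon_J)|+\frac1{\sqrt n}. \tag{4}$$

*If (2) holds, then $D_n\to0$ in mean square, and hence in probability.*

**Proof** Fix $s$ and put $c=\widehat F_n(s)$. If $F(s)<F(t)<c$, then $t>s$, so $\widehat F_n(t)\ge c$. The same holds with all inequalities reversed. Thus $|\widehat F_n(t)-F(t)|\ge|c-F(t)|$ whenever $F(t)$ lies strictly between $F(s)$ and $c$. Integrating over these $t$, with $u=F(t)$, gives

$$\int|\widehat F_n-F|\,dF\;\ge\;\int_{F(s)}^{c}(c-u)\,du\;=\;\frac12\big(\widehat F_n(s)-F(s)\big)^2 .$$

The left side does not depend on $s$, so

$$\frac12D_n^2\;\le\;\int|\widehat F_n-F_n|\,dF+\int|F_n-F|\,dF. \tag{5}$$

The indicators $I_{(\hat\epsilon_b\le t)}$ and $I_{(\epsilon_b\le t)}$ differ on an interval of $dF$-measure $|F(\hat\epsilon_b)-F(\epsilon_b)|$. Averaging over $b$, the first integral in (5) has expectation at most $E|F(\hat\epsilon_J)-F(\epsilon_J)|$. The second has expectation at most $1/(2\sqrt n)$, because $nF_n(t)$ is binomial and therefore

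$$E|F_n(t)-F(t)|\le\sqrt{\frac{F(t)(1-F(t))}{n}}\le\frac1{2\sqrt n}.$$

This proves (4).

Under (2), $\hat\epsilon_J-\epsilon_J=m(X_J)-\widehat m(X_J)$ tends to zero in probability. Since $F$ is uniformly continuous and bounded, the right side of (4) tends to zero. ∎

The limit law of an imputed value now follows, both conditionally on the donor file and unconditionally.

**Proposition 2** *In the setting of Proposition 1, suppose that (2) holds and that (3) holds at the recipient's covariate $x$. Then*

$$\sup_z\big|\Pr(\widetilde Z_x\le z\mid B)-F(z-m(x))\big|\longrightarrow0\quad\text{in probability}. \tag{6}$$

*In particular, $\widetilde Z_x$ converges in distribution to $m(x)+\epsilon$, where $\epsilon$ has d.f. $F$.*

**Proof** We have $\Pr(\widetilde Z_x\le z\mid B)=\widehat F_n(z-\widehat m(x))$. Hence the supremum in (6) is at most

$$D_n+\sup_z|F(z-\widehat m(x))-F(z-m(x))|.$$

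The first term tends to zero in probability by Proposition 1, and the second by (3) and uniform continuity. The supremum in (6) is bounded by $1$, so taking expectations gives $\Pr(\widetilde Z_x\le z)\to F(z-m(x))$ for every $z$. ∎

## 4 A discussion of the assumptions and of the proof

*Consistency at the donors.* Proposition 1 would be false if consistency meant only that (3) holds at each fixed $x$. Take any estimator with that property and redefine it at the donor covariates, which are almost surely distinct, by $\widehat m(X_b)=Z_b$. Since $X$ has a density, its value at any fixed $x$ is almost surely unchanged. Yet all residuals vanish, so $D_n=\max\{F(0),1-F(0)\}\ge1/2$.

On the other hand, (2) requires no rate of convergence and no control of the largest fitting error. It holds, for example, if $\widehat m\to m$ in probability uniformly on compact subsets $C$ of an open set carrying the law of $X$. Indeed,

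$$\Pr(|\widehat m(X_J)-m(X_J)|\ge\delta)\le\Pr(X\notin C)+\Pr\Big(\sup_C|\widehat m-m|\ge\delta\Big),$$

and the first term on the right can be made arbitrarily small by the choice of $C$.

*The joint matching noise.* In the setting of Proposition 1, suppose that (2) holds and that (3) holds for almost every $x$ under the law of $X$. Integrating Proposition 2 over $x$, by dominated convergence, shows that an imputed record converges in distribution to $(X,m(X)+\epsilon')$, where $\epsilon'$ has d.f. $F$ and is independent of $X$. The map $(x,z)\mapsto(x,z-m(x))$ is a bijection, so this limit is the law of $(X,Z)$ if and only if $\epsilon$ is independent of $X$.

This independence holds in the simulations of [3]. It does not follow from homoscedasticity: the errors could be normal for $X<0$ and uniform with the same variance for $X\ge0$. Neither proposition needs independence, but the conclusion that the joint matching noise vanishes does.

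*Comparison with the earlier proofs.* Adapted to (2), the translation argument mentioned in Section 1 gives, for every $\delta>0$,

$$D_n\le\sup_t|F_n(t)-F(t)|+\sup_t\{F(t+\delta)-F(t)\}+\frac1n\sum_{b=1}^nI_{(|\hat\epsilon_b-\epsilon_b|\ge\delta)}.$$

One then lets $n\to\infty$ and $\delta\to0$. The first term on the right is $D_n$ itself in the case $\widehat m=m$. That argument, like the one in [3], therefore reduces the proposition to this special case and leaves it to the Glivenko–Cantelli theorem, whose usual proof needs a grid of quantiles and a law of large numbers.

Inequality (5) removes the supremum before any probability is computed, and it handles the fitting error and the sampling error together. The only random fluctuation left to estimate is that of a single binomial variable. No grid is needed, and the residuals are not sorted into accurate and inaccurate ones. The cost is that the term $n^{-1/2}$ in (4) is not of optimal order, which does not affect consistency. In return, the proof uses only pairwise independence of the errors, and the case $\widehat m=m$ yields the in-probability Glivenko–Cantelli theorem for continuous $F$ as a by-product.
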